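# Potential-Theoretic Link Strengthening Can Be Polynomially Worse Than Doing Nothing in Distributed Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the averaging game of Khanafer, Touri, and Başar, a network designer may add up to $b$ to the weights of $\ell$ links at each instant, and seeks to minimize the squared disagreement accumulated over a horizon $T$. The potential-theoretic strategy proposed for this task strengthens the links with the largest potential differences. We show that it can do unbounded harm, however small $b$ is. For every $b>0$, we construct unit-weight networks, budgets, and initial states for which, with a passive adversary, the strategy costs $(\Delta T)^{\Omega(\min\{b,1\}^2)}$ times as much as leaving the network alone. Here $\Delta$ is the maximum degree, and $\Delta T$ can be arbitrarily large. In this setting no strategy of the designer can do worse, up to the constant in the exponent. After $\ell$ heavy pendant links are added, the loss persists against an adversary who also follows a potential-theoretic strategy.

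## I. Introduction

In distributed averaging, each agent moves its value toward those of its neighbors at rates set by the link weights [1]. The process behaves like an electrical network in which values are potentials and weights are conductances. This suggests a simple way to speed it up: add conductance where the potential difference is largest.

Khanafer, Touri, and Başar [2] arrived at this rule in a game between an adversary who breaks links and a designer who strengthens them. Their designer ranks the links by potential difference and strengthens the top $\ell$, and their adversary breaks the $\ell$ links that dissipate the most power. In [2], and under a dwell-time assumption in [3], both rules are asserted to be optimal. Etesami [4] gave a counterexample to the adversary's rule and proved that a static, discrete-time version of the adversary's problem is strongly NP-hard. For a different design problem, the greedy addition of edges to reduce total effective resistance, Balic [5] recently proved an unbounded ratio to the optimal cost.

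None of these results suggests that the designer can hurt the network. Over an infinite horizon, a fixed increase of the weights never increases the accumulated disagreement, by Rayleigh's monotonicity principle [6]. Moreover, the ranking rule reduces the disagreement at every instant as fast as the budget allows. We therefore ask for much less than optimality: *is a designer who ranks the links always at least comparable to one who does nothing?*

The answer is no. We measure the horizon by $H=\Delta T$, where $\Delta$ is the maximum degree, and we weight all times equally in the cost. Our results are the following.

- For every $b>0$, there are unit-weight networks, budgets, and initial states for which, with a passive adversary, ranking costs at least $\frac{c}{1+b}H^{c\min\{b,1\}^2}$ times as much as idling. The constant $c>0$ is absolute. The bound holds for every way of breaking ties.
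- The loss persists when both players use the rules of [2], once $\ell$ heavy pendant links are attached to these networks.
- On a unit-weight network with a passive adversary and $H\ge1$, no strategy costs more than $712H^{\min\{b^2/16,1\}}$ times as much as idling. The worst-case exponent of the ranking rule is therefore $\Theta(\min\{b,1\}^2)$.

Idling is admissible, so the first result also bounds the approximation ratio of the rule from below.

The closest phenomenon that we know of is in parabolic equations. Estimates that hold for constant coefficients can fail for time-varying ones, as in the counterexamples to Lions' maximal regularity problem [7], [8], [9]. There the coefficients are chosen freely as functions of time. Here they must be produced by a prescribed feedback rule that maximizes dissipation, and arranging this is the main difficulty. We borrow from Gupta, Balakrishnan, and Ramdas [10] the use of a geometric spectrum whose modes decay one at a time. Our comparison of trajectories is the standard monotonicity argument for convex gradient flows [11]. The upper bound adapts the usual time-weighted Lyapunov function for such flows (see, e.g., [12]).

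Section II sets up the problem. Section III contains the construction, Section IV the upper bound, and Section V closing remarks. Two lemmas used in the construction are proved in the Appendix.

*Notation*: We write $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|_1$ for the $\ell_1$ norm, $\|\cdot\|$ for the operator norm, and $\preceq$ for the positive semidefinite order.

## II. Problem Description

Take a connected simple graph with $n$ nodes, $m$ links, and link weights $a_{ij}>0$. At each time the adversary sets $u_{ij}=1$ on at most $\ell$ links, and the designer chooses $v_{ij}\in[0,b]$ on at most $\ell$ links. All other entries of $u$ and $v$ are zero. Let $L(u,v)$ be the Laplacian with weights $(a_{ij}+v_{ij})(1-u_{ij})$. The dynamics and the cost are
$$
\dot x=-L(u(t),v(t))\,x,\quad x(0)=x_0,\qquad J(u,v)=\int_0^T|x(t)-\bar x|^2dt,
$$
where every entry of $\bar x$ is the average of $x_0$. This is the model of [2] with kernel $k\equiv1$. The adversary is *passive* if $u\equiv0$, and the designer *idles* if $v\equiv0$.

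To accommodate ties, we allow the designer to use the convex hull of its actions,
$$
\overline{\mathcal V}=\Big\{v\in[0,b]^m:\ \sum v_{ij}\le b\ell\Big\}.
$$
A measurable strategy $v^r$ is a *ranking strategy* if, for almost every $t$, the action $v^r(t)$ maximizes $x(t)^TL(u(t),v)x(t)$ over $v\in\overline{\mathcal V}$. Adding $b$ to $\ell$ surviving links with the largest $(x_i-x_j)^2$, as prescribed in [2], is always such a maximizer. *Sampled ranking* makes that choice at the multiples of a fixed period and holds it in between. It uses only the original actions and has a positive dwell time, as in [3].

**Remark 1.** *(The Ranking Trajectory)* For constant $u$, ranking trajectories are the solutions of $\dot x\in-\partial\Phi(x)$, where $\Phi(x)=\frac12\max_{v\in\overline{\mathcal V}}x^TL(u,v)x$. For any finite convex $\Phi$, this inclusion has a solution from every initial state [11]. For positive semidefinite $L_1,L_2$ we have
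$$
-2(X-Y)^T(L_1X-L_2Y)\le X^T(L_2-L_1)X+Y^T(L_1-L_2)Y, \tag{1}
$$
since the two sides differ by $(X-Y)^T(L_1+L_2)(X-Y)$. Along two ranking trajectories, both terms on the right are nonpositive. The trajectory is therefore unique and does not depend on how ties are broken.

**Remark 2.** *(Constant Strategies Are Harmless)* For $s>0$ we have $\frac1{2(1+s)}\le\frac{1-e^{-2s}}{2s}\le\frac1{1+s}$. Diagonalizing $L(0,v)$ for a constant $v$ gives
$$
J(0,v)\le(x_0-\bar x)^T\big(L(0,v)+I/T\big)^{-1}(x_0-\bar x)\le2J(0,v). \tag{2}
$$
Inversion reverses the order $\preceq$, so $J(0,v)\le2J(0,0)$. Any larger loss is caused by changing the action over time.

## III. Ranking vs. Idling: A Lower Bound

We first build a reduced problem with modes of geometrically decreasing rates, grouped into blocks of size $M$. The modes of a block decay one after another. The potential differences have a skewed distribution, so that ranking makes each decaying mode push every mode of the next block in the same direction. Each push has relative size of order $\epsilon/\sqrt M$, where $\epsilon$ is of order $\min\{b,1\}$. When $M$ is a large multiple of $\epsilon^{-2}$, the $M$ pushes at least double the amplitude from one block to the next. We then realize this problem on a unit-weight network.

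### A. A Reduced Problem

Fix $b>0$ and an integer $N\ge1$. Making no attempt to optimize constants, set
$$
K=10^{14},\quad \Gamma=16e^8K,\quad q=\lceil16\Gamma^2\max\{b,1\}\rceil,\quad \epsilon=b/q,\quad M=\lceil K^2/\epsilon^2\rceil,\quad d=NM.
$$
Then
$$
\frac{\min\{b,1\}}{32\Gamma^2}\le\epsilon\le\frac16,\qquad K\le\epsilon\sqrt M\le2K. \tag{3}
$$
Index the coordinates of $\mathbb R^d$ by $k=0,\dots,d-1$. Let $\lambda_k=4^{-k}$, $\Lambda=\operatorname{diag}(\lambda_k)$, and $t_i=4^{iM}$. For $0\le i<N$ and $g\in\mathbb R^d$, define
$$
B_i=\{iM,\dots,(i+1)M-1\},\qquad S_i=\sum_{k\in B_i}g_k,\qquad C_i=\sum_{k\in B_i}g_k^3,
$$
and let $S_i=C_i=0$ for other $i$.

Lemma 1 in the Appendix provides a number $\sigma$ with $1/3\le\sigma\sqrt M\le1$ and a symmetric random vector $\eta\in\{0,\pm1,\pm2\}^d$ such that
$$
\mathbb E\,\eta\eta^T=I,\qquad P(g):=\mathbb E(\eta^Tg)^4=3|g|^4-4\sigma\sum_iC_iS_{i+1}. \tag{4}
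$$
Jensen's inequality gives $P(g)\ge|g|^4$.

Let $U$ be uniform on $(0,1]$ and independent of the variables that define $\eta$. Put $\rho=U^{-1/4}$ and $\xi=\rho\Lambda^{1/2}\eta$. Call a random variable $w$ *admissible* if $0\le w\le1$ and $\mathbb Ew\le q^{-2}$, and define
$$
G(w)=\tfrac12\,\mathbb E\big[(1+bw)\,\xi\xi^T\big].
$$
An outcome of $\xi$ represents a link whose potential difference in state $y$ is $\xi^Ty$. The designer adds $bw$ to its weight and can afford a fraction $q^{-2}$ of the links. Since $\mathbb E\rho^2=2$, we have $G(0)=\Lambda$.

Let $y_0$ have entries $2^{-k}$ for $k\in B_0$ and zero elsewhere. Then $|y_0|^2\le4/3$, and idling costs
$$
\int_0^\infty|e^{-\Lambda t}y_0|^2dt=M/2. \tag{5}
$$

**Theorem 1.** *There is a $C^1$ curve $y$ on $[0,t_N]$ with $y(0)=y_0$ and $\dot y=-G(w_t)y$, where $w_t$ maximizes $y(t)^TG(w)y(t)$ over admissible $w$, such that*
$$
\int_0^{t_N}|y(t)|^2dt\ge e^{-16}\,4^{N-2}M.
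$$

*Proof.* We define $y$ by an explicit equation, show that its amplitude grows, and then verify that it obeys the ranking rule.

*Step 1: the equation.* Write $g=\Lambda^{1/2}y$ and $z=\Lambda^{-1/2}y$, so that $g_k=\lambda_kz_k$. Let
$$
F(y)=\tfrac12\big(|g|^2+\epsilon\sqrt{P(g)}\big).
$$
This function is homogeneous of degree two and smooth away from the origin, so $\nabla F$ is globally Lipschitz. Let $y$ solve $\dot y=-\nabla F(y)$ on $[0,\infty)$ with $y(0)=y_0$. It never vanishes. By (4), for $k\in B_i$,
$$
\dot z_k=-\phi_k\lambda_kz_k+\pi_i,\qquad
\phi_k=1+3\epsilon\,\frac{|g|^2-\sigma g_kS_{i+1}}{\sqrt P},\qquad
\pi_i=\frac{\epsilon\sigma C_{i-1}}{\sqrt P}. \tag{6}
$$
Initially $z_k=1$ on $B_0$ and $z_k=0$ elsewhere. Since $|\sigma g_kS_{i+1}|\le|g|^2\le\sqrt P$, we have $1\le\phi_k\le2$. Induction on $i$ in (6) shows that all $z_k$ and $\pi_i$ are nonnegative. Hence $\sqrt P\le\sqrt3\,|g|^2$ along the trajectory.

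Put $\gamma=\epsilon\sigma M$. By (3), $K/3\le\gamma\le2K$ and $M\ge36K^2$. It follows that
$$
222e^{24}\le\gamma\le M,\qquad16\gamma\le4^M,\qquad\ln(4^M/\gamma^2)\ge M.
$$
Define the amplitudes $A_0=1$ and $A_i=\int_0^\infty\pi_i\,dt$ for $1\le i<N$. Integrating (6) gives $z_k(t)+\int_0^tg_k\le A_i$ for $k\in B_i$. Also $C_i\le|g|^2S_i$. Therefore
$$
z_k\le A_i\quad(k\in B_i),\qquad\pi_{i+1}\le\frac\gamma MS_i,\qquad A_{i+1}\le\gamma A_i. \tag{7}
$$
Split the variation-of-constants formula for (6) at time $t/2$. For $k\in B_j$ this gives $g_k(t)\le A_j\lambda_ke^{-\lambda_kt/2}+\sup_{s\ge t/2}\pi_j(s)$, and so
$$
S_j(t)\le A_j\sum_{k\in B_j}\lambda_ke^{-\lambda_kt/2}+\gamma\sup_{s\ge t/2}S_{j-1}(s). \tag{8}
$$

*Step 2: the amplitudes double.* Fix $0\le i<N$ and assume that $A_j\ge2A_{j-1}$ for $1\le j\le i$. We first claim that
$$
S_j(t)\le A_jt_{j+1}/t^2\qquad(j\le i,\ t>0). \tag{9}
$$
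Since $s^2e^{-s/2}\le9/4$ and $\sum_{k\in B_j}\lambda_k^{-1}\le t_{j+1}/3$, the first term in (8) is at most $\frac34A_jt_{j+1}/t^2$. The second vanishes for $j=0$. For $j\ge1$, by induction on $j$, it is at most $4\gamma A_{j-1}t_j/t^2\le\frac14A_jt_{j+1}/t^2$. This proves (9).

We now bound $\|g\|_1=\sum_jS_j$ in three parts.

- By (9), the blocks $j<i$ contribute at most $A_it_i/t^2$.
- We have $\sum_k\lambda_ke^{-\lambda_kt/2}\le\frac43\int_0^\infty e^{-\lambda t/2}d\lambda\le3/t$. By (8) and (9), block $i$ contributes at most $3A_i/t+2\gamma A_it_i/t^2$.
- By (7), the blocks $j>i$ contribute at most $\sum_{j>i}\frac43\gamma^{j-i}A_i/t_j\le2\gamma A_i/t_{i+1}$.

Together these give
$$
\|g(t)\|_1\le\frac{A_i}t\Big(3+3\gamma\frac{t_i}t+2\gamma\frac t{t_{i+1}}\Big). \tag{10}
$$

For a lower bound, suppose first that $i\ge1$. By (7) and (9), $\int_{t_i}^\infty\pi_i\le\gamma A_{i-1}/M\le A_i/2$, so at least half of the input to block $i$ arrives before time $t_i$. Since $\phi_k\le2$, we obtain $z_k(t)\ge\frac12A_ie^{-2\lambda_kt}$ for $k\in B_i$ and $t\ge t_i$. For $i=0$, the same bound follows from the initial condition. For each $t\in[t_i,t_{i+1}]$ there is a $k\in B_i$ with $1\le\lambda_kt\le4$, and for this $k$,
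$$
g_k(t)\ge e^{-8}A_i/t. \tag{11}
$$

Now let $i<N-1$. On $[\gamma t_i,\,t_{i+1}/\gamma]$, inequality (10) gives $|g|\le8A_i/t$, so $\sqrt P\le111A_i^2/t^2$. By (6) and (11),
$$
A_{i+1}\ge\frac{\gamma e^{-24}A_i}{111M}\int_{\gamma t_i}^{t_{i+1}/\gamma}\frac{dt}t\ge\frac{\gamma e^{-24}}{111}A_i\ge2A_i.
$$
This closes the induction. Thus (10) and (11) hold for all $i<N$, and $A_{N-1}\ge2^{N-1}$. On $[t_{N-1},t_N]$, the index $k$ in (11) gives
$$
|y|^2\ge g_k^2/\lambda_k\ge e^{-16}4^{N-2}/t.
$$
Integration yields the asserted cost.

*Step 3: the curve obeys the ranking rule.* By (10) and (11), on $[1,t_N]$ we have
$$
\|g\|_1\le8\gamma e^8|g|\le\Gamma|g|.
$$
This also holds on $[0,1]$, where $\|g\|_1\le2$ by (7) and $g_0\ge e^{-2}$. So the trajectory stays in the open cone $\|g\|_1<2\Gamma|g|$ up to time $t_N$.

Take any $y$ in this cone. Put $\tau=q\sqrt{P(g)}$ and $a=(\eta^Tg)^2$, so that $(\xi^Ty)^2=\rho^2a$. For every outcome of $\eta$,
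$$
a\le4\|g\|_1^2\le16\Gamma^2|g|^2\le\tau.
$$
The event $\rho^2a>\tau$ is the event $U<a^2/\tau^2$. Its indicator $w^\star$ therefore satisfies
$$
\mathbb Ew^\star=\frac{\mathbb Ea^2}{\tau^2}=q^{-2},\qquad
\mathbb E\big[w^\star(\xi^Ty)^2\big]=\frac{2\,\mathbb Ea^2}\tau=\frac{2\sqrt P}q.
$$
It spends the whole budget on the largest values of $(\xi^Ty)^2$, so it is a maximizer. Consequently $\max_w\frac12y^TG(w)y=F(y)$ throughout the cone.

Let $w_t$ be this maximizer at $y(t)$. The quadratic $\frac12y^TG(w_t)y$ lies below $F$ near $y(t)$ and equals $F$ at $y(t)$. The two gradients agree there, which gives $\dot y=-G(w_t)y$. ∎

### B. The Network

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every $b>0$ and $H\ge1$, there are a connected simple graph with unit weights, a budget $\ell$, an initial state $x_0\ne\bar x$, and a horizon $T\le H/\Delta$ such that every ranking strategy satisfies*
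$$
J(0,v^r)\ \ge\ \frac c{1+b}\,H^{c\min\{b,1\}^2}\,J(0,0). \tag{12}
$$
*The same bound holds for sampled ranking with any sufficiently small period.*

*Proof.* We place nodes at the lattice points of a large ball, with links along the outcomes of $\xi$. The number of links is chosen so that states depending linearly on position remain almost linear. We keep $N\ge1$ fixed and choose it in the last step.

*Step 1: rounding.* Set
$$
Q=\big\lceil(18(1+b)t_N^2)^2\big\rceil,\qquad\delta=\frac{1+b}{\sqrt Q}\le\frac1{18t_N^2},\qquad r=3\cdot2^dQ^2,\qquad R=r^{10}.
$$
Define
$$
\hat\rho=Q^{-1}\big\lfloor Q\,(\lceil QU\rceil/Q)^{-1/4}\big\rfloor,\qquad\hat\xi=\hat\rho\,\Lambda^{1/2}\eta.
$$
By Lemma 1, $\eta$ is determined by $2d$ fair dice and $N$ fair coins. Together with $\lceil QU\rceil$, these have $D=6^{2d}2^NQ$ equally likely outcomes. Let $h_j$ be the value of $2^dQ\hat\xi$ in outcome $j$. Then $h_j\in\mathbb Z^d$ and $|h_j|\le r$. The list $h_1,\dots,h_D$ is symmetric under negation, and a fraction $2^{-d}$ of its entries are zero.

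*Step 2: the graph.* The set of *sites* is $\mathcal S=\{p\in\mathbb Z^d:|p|\le R+r\}$. Put $\omega(p)=\max\{R^2-|p|^2,0\}$ and $W=\sum_p\omega(p)$. Form a multigraph on $\mathcal S$ as follows.

- For each site $p$ and each $j$ with $h_j\ne0$, join $p$ to $p+h_j$ by $\omega(p)$ edges of *class $j$*.
- Join any two sites at distance one by an *auxiliary* edge.

Let $\nu(p,p')$ be the total number of edges between $p$ and $p'$, and let $n_0=3DR^2q^2$. The nodes of our graph are the pairs $(p,s)$ with $p\in\mathcal S$ and $s\in\mathbb Z/n_0\mathbb Z$. For $p\ne p'$, link $(p,s)$ to $(p',s')$ when $s+s'$ is one of the residues $0,\dots,\nu(p,p')-1$. Since $\nu(p,p')\le n_0$, each edge of the multigraph becomes its own perfect matching, whose links inherit its label. Finally, connect the nodes within each site by a cycle of auxiliary links.

The graph is simple and connected, and $\Delta\le2DR^2+2d+2\le3DR^2$. Each nonempty class has exactly $n_0W$ links. Give every link weight one and set $\ell=n_0WD/q^2$, which is an integer not exceeding $m$.

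Let $\Sigma=\frac1d\sum_{p\in\mathcal S}|p|^2$, and define
$$
(\Psi y)_{(p,s)}=\frac{p^Ty}{\sqrt{n_0\Sigma}}.
$$
The set $\mathcal S$ is invariant under permutations and sign changes of the coordinates. Hence $\Psi$ is an isometry, and $\Psi y$ has average zero. Take
$$
x_0=\Psi y_0,\qquad\kappa=4^{d+1}Q^2D,\qquad T=t_N/\kappa,\qquad\hat L(v)=L(0,v)/\kappa.
$$
For admissible $w$, let $w_j$ be its conditional mean given outcome $j$. Define $v^w\in\overline{\mathcal V}$ to be $bw_j$ on the links of class $j$ and zero on auxiliary links.

*Step 3: comparison.* Let $y$ and $w_t$ be as in Theorem 1, and put $Y=\Psi y$ and $v'=v^{w_t}$. By Lemma 2(a) in the Appendix,
$$
\dot Y=-\hat L(v')Y+f,\qquad|f|\le4\delta|y|.
$$
For any $v\in\overline{\mathcal V}$, Lemma 2(b), the maximality of $w_t$, and Lemma 2(a) give
$$
Y^T\hat L(v)Y\le y^TG(w_t)y+5\delta|y|^2\le Y^T\hat L(v')Y+9\delta|y|^2.
$$

Let $X(t)=x(t/\kappa)$ be the trajectory of any strategy whose action, at almost every time, maximizes $X^T\hat L(v)X$ to within $\delta$. Ranking strategies have this property. So does sampled ranking with a small enough period, because $X$ is bounded and Lipschitz uniformly in the period. Both $|X|^2$ and $|Y|^2$ are at most $|y_0|^2\le4/3$. By (1),
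$$
\frac d{dt}|X-Y|^2\le\delta+9\delta|y|^2+2|X-Y||f|\le35\delta.
$$
Since $X(0)=Y(0)$, we obtain $\int_0^{t_N}|X-Y|^2dt\le18\delta t_N^2\le1$.

The same estimate compares the idle trajectory with $\Psi e^{-\Lambda t}y_0$. In that case both actions are zero, the right side of (1) vanishes, and Lemma 2(a) applies with $w=0$. Theorem 1, (5), and the triangle inequality in $L^2[0,t_N]$ now give
$$
\frac{J(0,v^r)}{J(0,0)}\ge\left(\frac{e^{-8}2^{N-2}\sqrt M-1}{\sqrt{M/2}+1}\right)^2\ge e^{-16}4^{N-3}. \tag{13}
$$

*Step 4: the choice of $N$.* We have $2^d=\sqrt{t_N}$ and $Q\le325(1+b)^2t_N^4$, so $r\le(1+b)^4t_N^9$. Hence
$$
\Delta T\le3DR^2t_N/\kappa\le R^2\le(1+b)^{80}\,4^{180NM}.
$$
Given $H$, let $N$ be the least nonnegative integer with $(1+b)^{80}4^{180(N+1)M}>H$. If $N\ge1$, the construction has $\Delta T\le H$. If $N=0$, use instead a single link, with a horizon so short that every strategy costs at least half as much as idling. In both cases the ratio is at least
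$$
e^{-16}4^{N-3}\ge\frac{e^{-16}4^{-4}}{1+b}\,H^{1/(180M)}.
$$
By (3), $1/M$ is at least an absolute constant times $\min\{b,1\}^2$. This proves (12). ∎

**Remark 3.** *(Why the Local Argument Fails)* The proof of Theorem 3 in [2] shows that ranking gains over a short interval, and then argues that this gain is preserved afterwards. Equation (6) shows what can go wrong. Ranking speeds up the decay of every mode, since $\phi_k\ge1$. But it also feeds slower modes through $\pi_i$, and the disagreement placed there lasts much longer.

**Remark 4.** *(Size of the Example)* The budget is about a fraction $q^{-2}$ of the links. The number of nodes is at most $n_0(5R)^d$, so $\ln n=O(\ln^2H)$. For fixed $b\le1$, the loss in terms of $n$ is therefore at least $\exp(\Omega(b^2\sqrt{\ln n}))$. The polynomial growth in (12) is in $H$, and we do not claim it in $n$.

### C. An Adversary Who Also Ranks

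In [2], the adversary breaks the $\ell$ links with the highest power dissipation $(a_{ij}+v_{ij})(x_i-x_j)^2$. The example can be adapted to this opponent.

**Theorem 3.** *Fix $b>0$ and let $H$ be sufficiently large. One can attach $\ell$ pendant nodes to the network of Theorem 2, by links of large weight and with suitable initial values, so that the following holds. Whether the designer ranks or idles, the constant strategy $u^\star$ that breaks the new links obeys the adversary's rule at all times, and*
$$
J(u^\star,v^r)\ge\frac c{2(1+b)}\,H^{c\min\{b,1\}^2}J(u^\star,0).
$$

*Proof.* For large $H$ we have $N\ge1$. The list of the $h_j$ is symmetric and $\omega$ is even, so $\nu(-p,-p')=\nu(p,p')$. Thus $(p,s)\mapsto(-p,s)$ is an automorphism of the graph that sends $x_0$ to $-x_0$. The ranking trajectory is unique by Remark 1, and so is the idle trajectory. Both therefore vanish at the node $(0,0)$ for all time.

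Attach $\ell$ new nodes to $(0,0)$, each with initial value $\mu>0$ and link weight $4(1+b)/\mu^2$. Under $u^\star$ the new nodes keep their values, and the old nodes evolve as before. Each new link scores at least $4(1+b)$ in the adversary's ranking. An old link has $(x_i-x_j)^2\le2|y_0|^2<3$, so it scores less than $3(1+b)$ even when strengthened. Hence $u^\star$ obeys the rule.

As $\mu\to0$, the two costs converge to those in Theorem 2. A small enough $\mu$ gives the claim. ∎

## IV. An Upper Bound on the Loss

We now show that the exponent in (12) has the right order. The argument does not use the ranking rule, and it also applies to attacks that change the Laplacian by a bounded factor. Write $L=L(0,0)$.

**Theorem 4.** *Suppose that $\alpha L\preceq L(u(t),v(t))\preceq\beta L$ for almost every $t$, where $0<\alpha\le1\le\beta$. Then*
$$
J(u,v)\le178\,(2+\|L\|T)^\theta J(0,0),\qquad\theta=\left(\frac{\sqrt\beta-\sqrt\alpha}{\sqrt\beta+\sqrt\alpha}\right)^2.
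$$
*In particular, if the weights are one, $H\ge1$, and $\Delta T\le H$, then every strategy of the designer satisfies*
$$
J(0,v)\le712\,H^{\min\{b^2/16,\,1\}}J(0,0).
$$

*Proof.* Put $\tilde L=L+I/T$, $\tilde L_t=L(u(t),v(t))+I/T$, and $\tilde x=e^{-t/T}(x-\bar x)$. Then $\dot{\tilde x}=-\tilde L_t\tilde x$, and the matrix $Z=\tilde L^{-1/2}\tilde L_t\tilde L^{-1/2}$ has its spectrum in $[\alpha,\beta]$. Define
$$
V=\tilde x^T\tilde L^{-1}\tilde x,\qquad E=|\tilde x|^2,\qquad\Pi=\tilde x^T\tilde L_t\tilde x,\qquad a=\tfrac12(\sqrt\alpha+\sqrt\beta)^2.
$$
We have $\dot E=-2\Pi$, $2\sqrt{\alpha\beta}=a(1-\theta)$, and $(\sqrt\beta-\sqrt\alpha)^2=2a\theta$. The inequality $(Z-\alpha I)(Z-\beta I)\preceq0$ is equivalent to $(Z-\sqrt{\alpha\beta}\,I)^2\preceq2a\theta Z$. By the Cauchy–Schwarz inequality,
$$
\begin{aligned}
\dot V&=-2\sqrt{\alpha\beta}\,E-2(\tilde L^{-1/2}\tilde x)^T(Z-\sqrt{\alpha\beta}\,I)\tilde L^{1/2}\tilde x\\
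&\le-a(1-\theta)E+2\sqrt{2a\theta V\Pi}.
\end{aligned}
$$
Let $s=t+1/\|\tilde L\|$, and for $\varphi>0$ let $V_\varphi=V+\varphi asE$. Since $2\sqrt{2a\theta V\Pi}\le\theta V/(\varphi s)+2\varphi as\Pi$, we obtain
$$
\dot V_\varphi\le\frac{\theta V}{\varphi s}+a(\varphi-1+\theta)E.
$$
For $\varphi=1$ this reads $\dot V_1\le\theta V_1/s$, so $V_1(t)\le V_1(0)(s(t)/s(0))^\theta$. For $\varphi=\frac12$ it gives $\dot V_{1/2}\le2\theta V_1/s-aE/2$. Integrating the latter, and using $s(T)/s(0)=2+\|L\|T$, yields
$$
\frac a2\int_0^TE\,dt\le V_{1/2}(0)+2V_1(0)\big[(2+\|L\|T)^\theta-1\big]\le2V_1(0)(2+\|L\|T)^\theta.
$$
Now $s(0)E(0)\le V(0)$ and $a\ge\frac12$, so $V_1(0)\le3aV(0)$. By (2), $V(0)\le2J(0,0)$. The first claim follows from $J(u,v)\le e^2\int_0^TE\,dt$ and $24e^2<178$.

For the second claim, take $\alpha=1$ and $\beta=1+b$. Then $\theta=b^2/(1+\sqrt{1+b})^4\le\min\{b^2/16,1\}$. Since $\|L\|\le2\Delta$, we also have $2+\|L\|T\le4H$. ∎

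## V. Conclusion

With unit weights and a passive adversary, the worst-case cost of the potential-theoretic designer relative to an idle one grows as $(\Delta T)^{\Theta(\min\{b,1\}^2)}$. Up to the constant in the exponent, this is the most harm that any strategy of the designer can do. In particular, the optimality claim for the rule cannot be repaired into a constant-factor guarantee for any $b>0$. Our examples are large, use a budget proportional to the number of links, and give a very small constant $c$. The exact exponent, the loss for a bounded budget, and whether the loss can be polynomial in the number of nodes are not settled here.

## Appendix

**Lemma 1.** *There are a number $\sigma$ with $1/3\le\sigma\sqrt M\le1$ and a random vector $\eta\in\{0,\pm1,\pm2\}^d$ that satisfy (4). The vector is determined by $2d$ fair dice and $N$ fair coins, has the same law as $-\eta$, and vanishes with probability $2^{-d}$.*

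*Proof.* For $0\le k<d$, let $\zeta_k$ and $\zeta_k'$ be independent rolls of a die with faces $2,-1,-1,0,0,0$. Its first four moments are $0,1,1,3$. For $1\le i<N$, let $\chi_i$ be the sign of
$$
Z_i=\sum_{k\in B_i}(\zeta_k-\zeta_k'),
$$
decided by a fair coin if $Z_i=0$. Then $\mathbb E\chi_i=0$. By symmetry, every $k\in B_i$ satisfies
$$
\mathbb E[\chi_i\zeta_k]=\frac{\mathbb E|Z_i|}{2M}=:\sigma,
$$
a number that depends only on $M$. Since $\mathbb EZ_i^2=2M$ and $\mathbb EZ_i^4=3(2M)^2$, Hölder's inequality gives $\sqrt{2M/3}\le\mathbb E|Z_i|\le\sqrt{2M}$. The bounds on $\sigma$ follow.

Let $s_{N-1}$ be an independent fair sign. Define $s_{i-1}=-s_i\chi_i$ recursively, and put $\eta_k=s_i\zeta_k$ for $k\in B_i$. Flipping $s_{N-1}$ negates $\eta$, and $\eta=0$ exactly when all $\zeta_k=0$.

Fix $g$, and set $Y_i=\sum_{k\in B_i}g_k\zeta_k$ and $W_i=\sum_{j>i}s_jY_j$. Thus $W_{N-1}=0$ and $W_{-1}=\eta^Tg$. The dice and the coin of block $i$ are independent of $(s_i,W_i)$. Hence, for $i<N-1$,
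$$
\mathbb E[s_iW_i]=-\mathbb E[\chi_{i+1}Y_{i+1}]-\mathbb E[\chi_{i+1}]\,\mathbb E[s_{i+1}W_{i+1}]=-\sigma S_{i+1}.
$$
The identity $\mathbb E[s_iW_i]=-\sigma S_{i+1}$ is trivial for $i=N-1$. With $e_i=\sum_{k\in B_i}g_k^2$, the first four moments of $Y_i$ are $0,e_i,C_i,3e_i^2$. Expanding $W_{i-1}=s_iY_i+W_i$ gives
$$
\begin{aligned}
\mathbb EW_{i-1}^2&=e_i+\mathbb EW_i^2,\\
\mathbb EW_{i-1}^4&=3e_i^2-4\sigma C_iS_{i+1}+6e_i\,\mathbb EW_i^2+\mathbb EW_i^4.
\end{aligned}
$$
Summing over $i$ proves (4). ∎

**Lemma 2.** *In the network constructed in the proof of Theorem 2, the following hold for every $y\in\mathbb R^d$.*

*(a) Every admissible $w$ satisfies $|\hat L(v^w)\Psi y-\Psi G(w)y|\le4\delta|y|$.*

*(b) For every $v\in\overline{\mathcal V}$, there is an admissible $w$ with $(\Psi y)^T\hat L(v)\Psi y\le y^TG(w)y+5\delta|y|^2$.*

*Proof.* We first bound the rounding error. Let $\tilde\rho=(\lceil QU\rceil/Q)^{-1/4}$, so that $1\le\hat\rho\le\tilde\rho\le\rho$ and $\tilde\rho-\hat\rho\le1/Q$. Then
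$$
\mathbb E\tilde\rho^2\ge\int_{1/Q}^1s^{-1/2}ds=2-\frac2{\sqrt Q},\qquad\mathbb E[\tilde\rho^2-\hat\rho^2]\le\frac{2\,\mathbb E\rho}Q\le\frac3{\sqrt Q}.
$$
Thus $\mathbb E[\rho^2-\hat\rho^2]\le5/\sqrt Q$. With $\hat G(w)=\frac12\mathbb E[(1+bw)\hat\xi\hat\xi^T]$, it follows that
$$
0\preceq G(w)-\hat G(w)\preceq\tfrac12(1+b)\,\mathbb E[\rho^2-\hat\rho^2]\,\Lambda\preceq3\delta I. \tag{14}
$$

Next we count sites. Let $V_d$ be the volume of the unit ball, and note that $d\le r$. By comparison with unit cubes, a centered ball of radius $t\ge r$ contains between $V_d(t-r)^d$ and $V_d(t+r)^d$ lattice points. Call a site *outer* if $|p|>R-r$. The fraction of outer sites is at most
$$
1-\Big(\frac{R-2r}{R+2r}\Big)^d\le\frac{4dr}R.
$$
The fraction of sites with $|p|\le R/2$ is at most $(1/2+r/R)^d\le1/2$. Hence
$$
|\mathcal S|/\Sigma\le8d/R^2. \tag{15}
$$

To prove (a), consider a node at site $p$. The links with a class contribute
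$$
\sum_j(1+bw_j)\big(\omega(p-h_j)-\omega(p)\big)\,h_j^Ty
$$
to its entry of $\sqrt{n_0\Sigma}\,L(0,v^w)\Psi y$. We compare the full entry with
$$
\kappa\,p^T\hat G(w)y=\sum_j(1+bw_j)\,(2p^Th_j)\,h_j^Ty.
$$
If $p$ is not outer, then $\omega(p-h_j)-\omega(p)=2p^Th_j-|h_j|^2$, and the contributions of the auxiliary links cancel. The error is at most $(1+b)Dr^3|y|$.

If $p$ is outer, we use that $\omega$ is $2R$-Lipschitz, that $|p|\le2R$, and that the auxiliary links contribute at most $2d|y|$. The error is at most $8(1+b)DRr^2|y|$.

Sum the squares of these errors over all nodes. By (15) and $\kappa\ge4D$,
$$
\begin{aligned}
|\hat L(v^w)\Psi y-\Psi\hat G(w)y|^2
&\le\frac{(1+b)^2|y|^2}{16}\cdot\frac{8d}{R^2}\Big(r^6+\frac{4dr}R\cdot64R^2r^4\Big)\\
&\le129(1+b)^2\,\frac{r^7}R\,|y|^2\le\delta^2|y|^2.
\end{aligned}
$$
The last step uses $R=r^{10}$ and $r\ge\max\{12,Q\}$. Together with (14), this proves (a).

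To prove (b), let $w$ take in outcome $j$ the average value of $v/b$ over the links of class $j$, or zero if $h_j=0$. Then $\mathbb Ew\le\ell/(n_0WD)=q^{-2}$, so $w$ is admissible. All links of a class have the same squared potential difference in the state $\Psi y$. Hence $v$ and $v^w$ give the same total dissipation on each class. On the auxiliary links, the squared differences sum to at most $|\mathcal S||y|^2/\Sigma$. By (15),
$$
(\Psi y)^T\big(\hat L(v)-\hat L(v^w)\big)\Psi y\le\frac{8db}{\kappa R^2}|y|^2\le\delta|y|^2.
$$
Combining this with (a) proves (b). ∎
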